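\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AX}{\mathsf{AX}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Leq}{\mathrm{Le}}
\begin{document}
\title{Polynomial-Time Verification of Fixed CTL$^*$ Properties of Directed Tile Assembly Systems on Bounded Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sterling interpreted tile self-assembly on an $n\times n$ surface in Computation Tree Logic (CTL), and showed that one property, uniqueness of the terminal assembly, can be verified efficiently for rectilinear systems. We ask how much of the rest of the logic is tractable. We prove that every fixed formula of CTL$^*$, with next, until and negation nested freely, can be checked in time polynomial in $n$ and the number of tile types, on every system that has a unique terminal assembly on the surface. An atom may assert that a region of any size has been completed. The proof translates statements about the exponentially many assemblies into first-order statements about the at most $n^2$ tile locations. If the system is also rectilinear, the running time is $\mathcal{O}(|T|\cdot n^2)$ for each fixed formula, where $T$ is the tile set. Two lower bounds delimit these results. For planar temperature-2 systems with a unique terminal assembly, CTL model checking is W[1]-hard with the formula as parameter, even with single-location atoms. For the modal $\mu$-calculus, one fixed formula is PSPACE-complete to check on the seven-tile Sierpinski system, when the surface and the regions named by its atoms form the input.
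\end{abstract}

\section{Introduction}
Algorithmic self-assembly grew out of the discovery that DNA tiles can be designed so that their crystallization carries out a computation. Winfree's Abstract Tile Assembly Model (aTAM)~\cite{winfree} describes this as an asynchronous process, in which tiles join a seed one at a time, in any order their glues permit. A designer usually wants the system to be \emph{directed}, meaning that every order leads to the same terminal assembly. Directedness says little about the intermediate assemblies, and these matter too. One may want to know whether the wall of a container can close before its contents are finished, or whether, once one component is complete, another must follow within three attachments.

Sterling~\cite{sterling} supplied a language for such questions by interpreting the aTAM on an $n\times n$ surface in Computation Tree Logic (CTL). He observed that even the seven-tile Sierpinski system has $\binom{2n}{n}-1$ states, and showed that for rectilinear systems a search of $\mathcal{O}(n^2)$ states decides directedness. He also remarked that his experiments hardly used the logic. This suggests a question that, to our knowledge, has not been asked. \emph{Once a system is known to be directed, which of its other temporal properties can be verified efficiently?}

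Some restrictions are unavoidable. Without directedness, asking whether a given location can ever be filled encodes the NP-complete bounded tiling problem. If the formula is part of the input, CTL model checking is PSPACE-complete already on a single partially ordered execution~\cite{mmv}. Even for a fixed formula and a directed system, the usual partial order and confluence reductions~\cite{gkpp,groote} do not suffice. They preserve only properties without the next operator, whereas with that operator a formula can count attachments at locations it never mentions.

We show that, for directed systems, every fixed formula of CTL, and of the larger logic CTL$^*$, can nevertheless be checked in polynomial time. Two facts are responsible. The truth value of a formula changes only boundedly often as an assembly grows, and at any moment it can be frozen by keeping boundedly many locations empty. Both bounds depend on the formula alone. They let us replace quantification over assembly sequences by first-order quantification over locations. We present this interpretation in Section~\ref{sec:fo}.

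The degree of the resulting polynomial depends on the formula. In Section~\ref{sec:rect} we remove this dependence for directed rectilinear systems, so that Sterling's quadratic bound extends from one property to every fixed CTL$^*$ property. In Section~\ref{sec:limits} we show that the dependence cannot be removed for planar directed systems in general, unless $\mathrm{FPT}=\mathrm{W}[1]$. We also show that neither algorithm extends to the modal $\mu$-calculus with the same atoms, unless $\mathrm{P}=\mathrm{PSPACE}$.

The closest work within self-assembly, besides~\cite{sterling}, is the polynomial-time directedness test of Adleman \emph{et al.}~\cite{adleman}, accelerated at temperature 1 by Doty~\cite{doty}. That test examines the largest assembly that omits one location. We use the same object for bounded sets of locations. In concurrency theory, Best and Esparza~\cite{best} and Esparza~\cite{esparza} check fixed formulas in polynomial time on safe marked graphs and safe conflict-free Petri nets, and Ogale and Garg~\cite{ogale} do so on distributed computations. Their logics have reachability, $\EF$, as the only modality. We treat next and until as well, although we do not cover nets with cyclic behavior. Amarilli and Paperman~\cite{ap} show that deciding whether a labeled partial order has a linearization in $(ab)^*$ is NP-hard, so absence of conflict does not by itself make fixed properties easy. Their algorithm for monomial languages guesses a bounded number of significant events, an idea that reappears in our treatment of until.

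\section{Background}
\subsection{Tile self-assembly background}
A tile assembly system (TAS) $\T=(T,\sigma,\tau)$ consists of a finite set $T$ of square tile types, a nonempty seed assembly $\sigma$, and a temperature $\tau\ge1$. Each side of a tile carries a glue of nonnegative strength. A tile may attach at an empty location if the glues on which it matches its neighbors have total strength at least $\tau$. All growth is confined to the surface $\{0,\dots,n-1\}^2$, where $n\ge2$ is given in unary. The transition system $M_{\T,n}$ of~\cite{sterling} has the producible assemblies as states, $\sigma$ as initial state, and single attachments as transitions.

We call $\T$ \emph{directed} on the surface if $M_{\T,n}$ has exactly one terminal state $\alpha$. This can be tested in polynomial time~\cite{adleman}. Every producible assembly is then a restriction of $\alpha$, so we identify a state with a subset of $V=\operatorname{dom}\alpha$. We write $A+x$ for $A\cup\{x\}$ when $x\notin A$. We use two standard facts.
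\begin{description}
\item[(F1)] For a state $A$ and $x\in V\setminus A$, whether $A+x$ is a state depends only on which of the four neighbors of $x$ lie in $A$, and the dependence is monotone.
\item[(F2)] If $A$ and $B$ are states, then $A\cup B$ is a state reachable from $A$.
\end{description}
For (F2), replay an assembly sequence of $B$ on top of $A$, skipping the tiles already present. In particular, reachability between states is inclusion. For each $S\subseteq V$ disjoint from the seed there is a largest state disjoint from $S$, which we denote by $\tp(S)$. Given $\alpha$, greedy growth finds it in $\mathcal{O}(n^2)$ time.

\subsection{Model checking background}
The state formulas of CTL$^*$~\cite{eh} are Boolean combinations of atoms and of formulas $\mathsf{E}\pi$ and $\mathsf{A}\pi$. Here $\pi$ is built from state formulas by Boolean connectives, $\mathsf{X}$ (next) and $\mathsf{U}$ (until). CTL is the fragment generated by $\EX$, $\AX$, $\mathsf{E}(\cdot\Un\cdot)$ and $\mathsf{A}(\cdot\Un\cdot)$. We write $\EF\varphi$ for $\mathsf{E}(\mathit{true}\Un\varphi)$, and $\EX^m$ for $m$ copies of $\EX$. The path quantifiers range over \emph{runs}, that is, maximal paths. In a directed system every run ends at $V$, and $\mathsf{X}\pi$ is false there. (To model a self-loop at $V$, replace $\mathsf{X}\pi$ by $\mathsf{X}\pi\vee(\pi\wedge\neg\mathsf{X}\mathit{true})$.) The modal $\mu$-calculus adds to Boolean connectives and $\EX$ the least fixed points $\mu Z.\theta$, where $Z$ occurs positively in $\theta$.

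Each atom $p_i$ is interpreted by a \emph{region} $P_i\subseteq V$, and holds at $A$ when $P_i\subseteq A$. The regions belong to the input, and an atom counts as one symbol however large its region is. If $|P_i|=1$, we speak of a \emph{location atom}. In a directed system, each of Sterling's propositions is a location atom, the negation of one, or a constant. His formula describing the terminal assembly is the single atom with region $V$. The assertion that a large region is entirely empty is not an atom, and has to be written out.

\section{Interpreting CTL$^*$ in first-order logic}\label{sec:fo}
We replace the transition system by a structure whose elements are locations.

\begin{definition}
Let $\T$ be directed on the $n\times n$ surface. Its \emph{dependency structure} $D_{\T,n}$ has universe $V$ and the following relations.
\begin{enumerate}
\item Unary relations for the seed and for the regions $P_1,\dots,P_k$.
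\item $\mathrm{Bind}(x,y_1,\dots,y_4)$, which holds if the tiles of $\alpha$ on the set $\{y_1,\dots,y_4\}$ bind $\alpha(x)$ with total strength at least $\tau$.
\item For each $j\ge1$, $K_j(a_1,\dots,a_j,y)$, which holds if $y\in\tp(\{a_1,\dots,a_j\}\setminus\operatorname{dom}\sigma)$.
\end{enumerate}
\end{definition}
Thus $K_j$ says that $y$ can be filled while $a_1,\dots,a_j$ are held empty. Seed locations serve to pad a short tuple. Our main result is that these relations express everything CTL$^*$ can say.

\begin{theorem}\label{thm:main}
From a CTL$^*$ state formula $\varphi$ one can compute a first-order sentence $\varphi^\sharp$ such that, for every $n$, every TAS $\T$ that is directed on the $n\times n$ surface, and every choice of regions,
\[
M_{\T,n}\models\varphi\quad\Longleftrightarrow\quad D_{\T,n}\models\varphi^\sharp .
\]
Consequently, for some computable $g$, model checking on such systems takes time $g(\varphi)\cdot|T|\cdot n^{g(\varphi)}$. For CTL formulas the exponent can be taken to be $2^{2^{\mathcal{O}(|\varphi|)}}$.
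\end{theorem}

The proof, given in Appendix~\ref{app:main}, is an induction on the formula with the following invariant.

\begin{definition}
Let $f$ be a function on the states. A set $S\subseteq V\setminus A$ \emph{pins} $f$ at the state $A$ if $f(B)=f(A)$ for every state $B\supseteq A$ disjoint from $S$. We say that $f$ has \emph{width at most $w$} if
\begin{description}
\item[(W1)] along every chain of states $A_0\subseteq A_1\subseteq\cdots$, the value of $f$ changes at most $w$ times, and
\item[(W2)] at every state, $f$ is pinned by a set of at most $w$ locations.
\end{description}
\end{definition}

The two conditions support each other. By (W1), a run that witnesses an until formula has boundedly many phases, and pinning each phase keeps the witness available. By (W2), only boundedly many of the possible next steps can change the value of a formula, and this limits how often a next formula can alternate. Planarity plays no part, and the same proof works in three dimensions with six neighbors in place of four.

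\section{Quadratic-time verification of rectilinear tile assembly systems}\label{sec:rect}
We call a TAS \emph{rectilinear} if its seed is a single tile at the origin, and a tile never attaches before those of its west and south neighbors that lie on the surface. This is the behavior underlying the state count and the rectilinearity test of~\cite{sterling}: the two axes grow by strength-two bonds, and every other tile binds cooperatively to the west and south.

The states of a directed rectilinear system are Young diagrams, so its dependency structure is described by a few monotone staircases in the square. We show that such a family of staircases has bounded twin-width, and apply the first-order model checking algorithm of Bonnet, Kim, Thomass\'e and Watrigant~\cite{tww}.

\begin{theorem}\label{thm:rect}
There is a computable $g$ such that a CTL$^*$ state formula $\varphi$, with any regions, can be checked on a directed rectilinear TAS on the $n\times n$ surface in time $\mathcal{O}(|T|\cdot n^2)+g(\varphi)\cdot n^2$.
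\end{theorem}

Up to a factor depending on the formula, this is the cost of one naive simulation that fills the surface. The proof is in Appendix~\ref{app:rect}.

\section{Limits of tractability}\label{sec:limits}
One might hope that planarity alone gives a bound like that of Theorem~\ref{thm:rect}. It does not, even for the logic and atoms of~\cite{sterling}.

\begin{theorem}\label{thm:w1}
CTL model checking with location atoms, on directed two-dimensional temperature-2 systems with a single seed tile and $|T|\le n^2$, is W[1]-hard when parameterized by the formula. Under the Exponential Time Hypothesis, it cannot be solved in time $g(\varphi)\cdot n^{o(k)}$ for any computable $g$, where $k$ is the number of distinct atoms.
\end{theorem}

The reduction, in Appendix~\ref{app:w1}, draws a graph with straight edges and builds a tile system along the drawing. Each vertex has a switch tile. If two switches are withheld, growth stalls along the line between them exactly when that line is an edge. The formula detects the stall by counting the remaining steps.

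The next operator is essential here. If a formula mentions a set $L$ of $k$ locations, then all states $A$ with the same $A\cap L$ can grow to the same state $\tp(L\setminus A)$ without changing an atom. A formula without next can therefore be checked on a quotient with at most $2^k$ states, as in confluence reduction~\cite{groote}.

Our second lower bound shows that Theorems~\ref{thm:main} and~\ref{thm:rect} depend on the choice of logic. The Sierpinski system is directed and rectilinear, so each fixed CTL$^*$ formula can be checked on it in $\mathcal{O}(n^2)$ time.

\begin{theorem}\label{thm:mu}
There is a fixed formula $\Theta$ of the modal $\mu$-calculus for which the following problem is PSPACE-complete: given $n$ in unary and a region for each atom of $\Theta$, decide whether the seven-tile Sierpinski system satisfies $\Theta$ on the $n\times n$ surface.
\end{theorem}

A fixed point can stage a race between two regions, and so compare the numbers of tiles they lack. This comparison can change its value arbitrarily often along a run, in violation of (W1). Appendix~\ref{app:mu} uses it to simulate a game.

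\section{Conclusion and future work}
For directed tile assembly on a bounded surface, state explosion does not prevent polynomial-time verification of any fixed CTL$^*$ property of completed regions. We see three directions for further work.
\begin{description}
\item[Reduce the dependence on the formula] Our constants are enormous, and the algorithms are not practical as they stand. The exponent in Theorem~\ref{thm:main} is also far from the lower bound of Theorem~\ref{thm:w1}.
\item[Classify locally deterministic systems] The systems of Theorem~\ref{thm:w1} can fill a location from several directions. We do not know whether the problem stays W[1]-hard when every tile has fixed input sides.
\item[Allow other atoms] The assertion that a large region is empty has no small pinning set. It would be useful to know which fragments remain tractable when it counts as one atom.
\end{description}

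\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a directed system and its regions. None of the bounds below depends on them.

An atom has width at most $1$. It is monotone, and it is pinned by one missing location of its region, or by $\emptyset$ if none is missing. The width of a tuple of functions is at most the sum of their widths, and the same holds for any Boolean combination. Before treating the temporal operators, we refine a function of bounded width to a monotone one, in the manner of the classical difference hierarchy.

\begin{definition}
The \emph{rank} $r(A)$ of a state $A$ with respect to $f$ is the largest $j$ for which there are states $A=A_0\subseteq\dots\subseteq A_j$ with $f(A_{i-1})\ne f(A_i)$ for $1\le i\le j$.
\end{definition}

\begin{lemma}\label{lem:rank}
Let $f$ have width at most $w$, let $r$ be its rank, and put $W=w(w+1)$.
\begin{enumerate}
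\item[(a)] We have $0\le r\le w$. If $A\subseteq B$, then $r(A)\ge r(B)$, and equality implies $f(A)=f(B)$. In particular, a set that pins $r$ also pins $f$.
\item[(b)] At every state, $r$ is pinned by at most $W$ locations.
\item[(c)] If $A\subseteq C$, $r(A)=r(C)$, and $S$ pins $r$ at $C$, then $S$ pins $r$ at $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bound is (W1). Take a chain witnessing $r(B)$. If $f(A)=f(B)$, replace its first member by $A$. Otherwise put $A$ in front of it.

(b) Let $A_0,\dots,A_j$ witness $r(A)$, and let $S_i$ pin $f$ at $A_i$, with $|S_i|\le w$. The union $S$ of the $S_i$ is disjoint from $A$. If a state $B\supseteq A$ avoids $S$, then the state $B\cup A_i$ avoids $S_i$, so $f(B\cup A_i)=f(A_i)$. These states witness $r(B)\ge j$, and (a) gives equality.

(c) Let $B\supseteq A$ avoid $S$. Then $B\cup C$ avoids $S$, so $r(A)\ge r(B)\ge r(B\cup C)=r(C)=r(A)$. \qed
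\end{proof}

From now on, every set chosen to pin a rank has at most $W$ elements.

\begin{lemma}\label{lem:next}
If $\varphi$ has width at most $w$, where $w\ge4$, then $\EX\varphi$ has width $\mathcal{O}(w^4)$.
\end{lemma}
\begin{proof}
Let $r$ be the rank of $\varphi$, and let $S$ pin $r$ at $A$. A step from $A$ that adds a location outside $S$ preserves the value of $\varphi$. By (F2), such a step exists exactly when $A\ne\tp(S)$. Hence $A\models\EX\varphi$ if and only if
\begin{equation}\label{eq:next}
\bigl(A\models\varphi\text{ and }A\ne\tp(S)\bigr)\ \vee\ \bigvee_{x\in S}\bigl(A+x\text{ is a state and satisfies }\varphi\bigr).
\end{equation}

For (W2), note that $S$ also pins $r$ at every state $B\supseteq A$ that avoids $S$, so (\ref{eq:next}) applies to $B$ with the same $S$. We freeze each disjunct by holding further locations empty.
\begin{itemize}
\item If $A\ne\tp(S)$, we hold one location of $\tp(S)\setminus A$. If $A=\tp(S)$, then $B=A$ anyway.
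\item For $x\in S$ such that $A+x$ is a state, we hold at most $w$ locations that pin $\varphi$ at $A+x$. Then $B+x$ is a state that contains $A+x$ and avoids these locations, so it has the same value of $\varphi$.
\item For every other $x\in S$, we hold the neighbors of $x$ in $V\setminus A$. By (F1), $B+x$ is not a state.
\end{itemize}
Together with $S$, these are at most $W+1+Ww$ locations outside $A$, and they pin $\EX\varphi$.

For (W1), split a chain into at most $w+1$ segments of constant rank. By Lemma~\ref{lem:rank}(c), a set $S$ that pins $r$ at the last member of a segment serves in (\ref{eq:next}) for the whole segment. There $\varphi$ is constant, so the first disjunct changes at most once. For each $x\in S$, once $A+x$ is a state it remains one by (F1), and these states form a chain. So the disjunct for $x$ changes at most $w+1$ times. The total number of changes is at most $(w+1)(2+W(w+1))$. \qed
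\end{proof}

The \emph{trace} of a run with respect to $f$ is its sequence of $f$-values, with consecutive repetitions deleted. For a set $L$ of words, let $E_L$ be the property that some run from the current state has its trace in $L$. Taking $f=(\varphi,\psi)$, both $\mathsf{E}(\varphi\Un\psi)$ and $\neg\mathsf{A}(\varphi\Un\psi)$ have this form.

\begin{lemma}\label{lem:until}
If $f$ has width at most $w$, then $E_L$ has width $\mathcal{O}(w^3)$.
\end{lemma}
\begin{proof}
Let $r$ be the rank of $f$. If $A\subseteq B$ have equal rank, then $f$ is constant on any path from $A$ to $B$, so $E_L(B)$ implies $E_L(A)$. Thus $E_L$ changes at most once within each rank along a chain, and at most $2w+1$ times in all. The same implication shows that if $E_L(A)$ is false, then any set pinning $r$ at $A$ pins $E_L$.

Suppose that $E_L(A)$ is witnessed by the run $A=A_0,\dots,A_t=V$. For each rank on this run, choose a set pinning $r$ at the last state of that rank. By Lemma~\ref{lem:rank}, this set pins $f$ at every state of that rank on the run. Let $S$ be the union of the chosen sets. It is disjoint from $A$, and $|S|\le(w+1)W$. If a state $B\supseteq A$ avoids $S$, then $B\cup A_i$ avoids the set chosen for the rank of $A_i$, so $f(B\cup A_i)=f(A_i)$. After duplicates are deleted, the states $B\cup A_i$ form a run from $B$ with the same trace. \qed
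\end{proof}

Each operator raises the width at most polynomially. So every CTL formula $\varphi$ has a computable width bound of size $2^{2^{\mathcal{O}(|\varphi|)}}$. This also lets us eliminate the more general path formulas of CTL$^*$.

\begin{lemma}\label{lem:star}
From a CTL$^*$ state formula one can compute a CTL formula that is equivalent to it at every state of every directed system.
\end{lemma}
\begin{proof}
By induction it suffices to treat $\mathsf{E}\pi$, where $\pi$ is built from CTL formulas by Boolean connectives, $\mathsf{X}$ and $\mathsf{U}$. Let $f$ be the tuple of these CTL formulas, $w$ its width bound, and $d$ the nesting depth of $\mathsf{X}$ in $\pi$ outside them. The values of $f$ along a run spell a word $c_0^{e_0}\cdots c_m^{e_m}$ with $m\le w$ and $c_{i-1}\ne c_i$.

The truth of $\pi$ is unchanged if each $e_i$ is replaced by $\min(e_i,d+1)$. This is the generalized stuttering principle~\cite{ks}: a formula of $\mathsf{X}$-depth less than $e$ cannot distinguish $uc^ev$ from $uc^{e+1}v$. It follows by structural induction. For $\mathsf{X}$, delete the first letter of both words. For $\mathsf{U}$, the sequences of truth values of the operands on the two words differ by one repetition.

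There are finitely many truncated words. For each one that satisfies $\pi$, we describe the runs that truncate to it, working from right to left and regarding a letter as a Boolean combination of CTL formulas. The last letter $c$ gives $c\wedge\neg\EX\mathit{true}$. Each earlier letter $c$ turns the current formula $\theta$ into $c\wedge\EX\theta$. On completing a block $c^{d+1}$, we replace $\theta$ by $\mathsf{E}(c\Un\theta)$. The disjunction of the resulting formulas is equivalent to $\mathsf{E}\pi$. \qed
\end{proof}

It remains to describe ranks and runs by boundedly many locations.

\begin{lemma}\label{lem:named}
Let $f$ have width at most $w$ and rank $r$. Put $\ell=(w+1)W$, and call a state \emph{named} if it equals $\tp(S)$ for some $S$ with $|S|\le\ell$. Let $A$ be a state.
\begin{enumerate}
\item[(a)] We have $r(A)\ge j$ if and only if there are named states $C_1,\dots,C_j$ such that $A\subseteq C_1\subseteq\dots\subseteq C_j$ and $f$ changes at each inclusion.
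\item[(b)] A word $u$ is the trace of a run from $A$ if and only if, for some $m\le w$, there are named states $C_0,\dots,C_m=V$ and states $B_0=A$ and $B_i=C_{i-1}+x_i$ $(1\le i\le m)$ such that
\[
B_i\subseteq C_i\quad\text{and}\quad r(B_i)=r(C_i)\qquad(0\le i\le m),
\]
and $u$ is $f(C_0)\cdots f(C_m)$ with consecutive repetitions deleted.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Sufficiency is immediate. Conversely, take a chain $A\subseteq A_1\subseteq\dots\subseteq A_j$ on which $f$ changes at each step, and let $S_i$ pin $f$ at $A_i$, with $|S_i|\le w$. Put $C_i=\tp(S_i\cup\dots\cup S_j)$. These states are named and increasing. Since $A_i$ avoids $S_i,\dots,S_j$, we have $A_i\subseteq C_i$, and hence $f(C_i)=f(A_i)$.

(b) For sufficiency, join each $B_i$ to $C_i$ by a path. The rank, and hence $f$, is constant on that path.

For necessity, split the run into maximal blocks of constant rank, numbered $0,\dots,m$. Let $A_i$ be the last state of block $i$, and for $i\ge1$ let $A_{i-1}+x_i$ be its first state. Let $S_i$ pin $r$ at $A_i$, and put $C_i=\tp(S_i\cup\dots\cup S_m)$. As in (a), the $C_i$ are named and increasing, $A_i\subseteq C_i$, and $C_i$ has the same rank and value of $f$ as $A_i$. In particular $C_m=V$.

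Adding $x_i$ to $A_{i-1}$ changes the rank, so $x_i\in S_{i-1}$ and $x_i\notin C_{i-1}$. By (F1), $B_i=C_{i-1}+x_i$ is a state. Finally, $A_{i-1}+x_i\subseteq B_i\subseteq C_i$, and the outer two states have equal rank, so $r(B_i)=r(C_i)$. The conditions for $i=0$ hold because $A$ lies in block $0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:star}, we may assume that $\varphi$ is in CTL. We construct a first-order formula $\varphi^\flat(Z)$, with one additional unary symbol $Z$, that agrees with $\varphi$ whenever $Z$ is a state. For such $Z$, the formula
\[
\mathrm{Add}(Z,x)\ :=\ x\notin Z\ \wedge\ \exists y_1,\dots,y_4\in Z\ \mathrm{Bind}(x,y_1,\dots,y_4)
\]
says that $Z+x$ is a state. An atom $p_i$ becomes $\forall y\,(P_i(y)\to y\in Z)$, and Boolean connectives are kept. The formula $\EX\psi$ becomes $\exists x\,(\mathrm{Add}(Z,x)\wedge\psi^\flat(Z+x))$, where membership in $Z+x$ is written $y\in Z\vee y=x$. We treat $\AX$ by duality.

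For an until formula, let $f$ be the pair of its operands, and let $w$ be the computed width bound for $f$. To quantify over a named state, we quantify over an $\ell$-tuple $\bar a$ and write $K_\ell(\bar a,y)$ for membership. By induction, the value of $f$ at any state described in this way is first-order expressible. Lemma~\ref{lem:named}(a) then expresses each assertion $r(Z)\ge j$, and therefore equality of ranks. Lemma~\ref{lem:named}(b) expresses the existence of a run with a given trace, with conjuncts $\mathrm{Add}(C_{i-1},x_i)$ ensuring that the $B_i$ are states. Traces have length at most $w+1$, so $E_L$ is a finite disjunction of such assertions. This handles both until operators. We obtain $\varphi^\sharp$ by substituting the seed for $Z$.

Each operator adds $\mathcal{O}(w\ell)$ to the quantifier depth, so for CTL the total depth is $2^{2^{\mathcal{O}(|\varphi|)}}$. To check $\varphi$, grow $\alpha$ in $\mathcal{O}(|T|\cdot n^2)$ time and evaluate $\varphi^\sharp$ by exhaustive search. Each quantifier ranges over at most $n^2$ locations, and each atomic relation is evaluated in $\mathcal{O}(n^2)$ time. \qed
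\end{proof}

\section{Proof of Theorem~\ref{thm:rect}}\label{app:rect}
In a structure with binary relations, two disjoint sets $X,Y$ are \emph{homogeneous} if each relation is constant on $X\times Y$ and on $Y\times X$. A \emph{$d$-contraction sequence} starts from the partition into singletons and merges two parts at a time until one remains, in such a way that every part always fails to be homogeneous with at most $d$ others. We use the following result~\cite[Theorem~1 and the remark after it]{tww}: given a binary structure with $N$ elements, a $d$-contraction sequence, and a first-order sentence $\theta$, one can decide $\theta$ in time $h(\theta,d)\cdot N$, for a computable $h$.

A \emph{diagram} is a subset of the surface that is downward closed in the coordinatewise order. Given $\kappa\ge1$ diagrams, let $R$ be the structure whose elements are the $n$ columns and the $n$ rows. Its relations are the order on columns, the order on rows, and the diagrams, viewed as relations between columns and rows. The greedy merging below follows the pattern of~\cite{gm,tww}.

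\begin{lemma}\label{lem:tww}
A $6\kappa$-contraction sequence of $R$ can be found in $\mathcal{O}(\kappa n^2)$ time.
\end{lemma}
\begin{proof}
We maintain a partition into $a$ intervals of columns and $b$ intervals of rows. The orders never violate homogeneity. A \emph{zone} is the product of a column part and a row part. The \emph{rim} of a diagram $\lambda$ consists of the cells $(i,j)\in\lambda$ with $(i+1,j+1)\notin\lambda$. Give a zone one mark for each rim that meets it. If $\lambda$ is not constant on a zone, the zone contains a cell of $\lambda$ whose east or north neighbor is outside $\lambda$, so the zone is marked.

No cell of $\lambda$ exceeds a rim cell in both coordinates. Hence a rim meets at most one zone on each southwest--northeast diagonal of zones, and there are at most $\kappa(a+b)$ marks. Suppose that $a\ge b$ and $a\ge2$; the case $b>a$ is symmetric. There are $\lfloor a/2\rfloor\ge a/3$ disjoint pairs of consecutive column parts, and at most $2\kappa a$ marks. So some pair has at most $6\kappa$ marks in its zones, and we merge that pair. This does not increase the number of marks of any other part.

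Thus every part with more than one element always has at most $6\kappa$ marked zones. A singleton part fails to be homogeneous with at most $\kappa$ parts, since a diagram changes value at most once along a row or column. When $a=b=1$, we merge the last two parts. Each rim has fewer than $2n$ cells, so the marks can be recounted in $\mathcal{O}(\kappa n)$ time at each of the $2n-1$ steps. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rect}]
Compute $\alpha$ in $\mathcal{O}(|T|\cdot n^2)$ time. Every state is a diagram, so each tile of $\alpha$ attaches using only its west and south neighbors. The states are therefore exactly the nonempty diagrams contained in $V$. Replacing each region by its downward closure changes no atom at any state, so we assume that the regions are diagrams.

Now $y\in\tp(S)$ if and only if $y\in V$ and no $a\in S$ satisfies $a\le y$. For a state $Z$, the formula $\mathrm{Add}(Z,x)$ holds if and only if $x$ is minimal in $V\setminus Z$. The seed is the origin. Use these definitions in the construction of $\varphi^\sharp$, and represent each location variable by a column variable and a row variable. The result is a sentence, depending only on $\varphi$, about the structure $R$ formed from $V,P_1,\dots,P_k$. Lemma~\ref{lem:tww} and the result of~\cite{tww} decide it within the stated time. \qed
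\end{proof}

\section{Proof of Theorem~\ref{thm:w1}}\label{app:w1}
In \textsc{Multicolored Clique}, we are given a graph $H$ whose vertices are partitioned into classes $U_1,\dots,U_k$, and seek a clique with one vertex from each class. This problem is W[1]-hard in $k$, and under the Exponential Time Hypothesis it has no algorithm with running time $g(k)|H|^{o(k)}$~\cite{cygan}. We may assume that $k\ge3$, that no class is empty, and that every vertex has degree at least two.

\paragraph{A planar network.}
Place the vertices along a parabola, class by class, and draw the edges straight, with no three through a common interior point. Suitable integer coordinates can be chosen greedily in polynomial time, since a new vertex need only avoid the lines through an old vertex and an old crossing. The crossings cut the edges into \emph{segments}. We define a network of \emph{nodes} and activation \emph{rules}. Every segment and every crossing is a node.
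\begin{enumerate}
\item At a crossing $c$, there is a rule $e\wedge e'\to c$ for each two segments $e,e'$ consecutive around $c$, and a rule $c\to e$ for each of the four segments.
\item At a vertex with segments $e_1,\dots,e_d$ in angular order, put $h_1=e_1$ and add nodes $h_2,\dots,h_d$. For $2\le j\le d$ there are rules
\[
h_{j-1}\wedge e_j\to h_j,\qquad h_j\to h_{j-1},\qquad h_j\to e_j .
\]
We call $h_d$ the \emph{hub} of the vertex.
\end{enumerate}
The incidence graph of nodes and rules is planar, with the hubs on the outer face in the order of their vertices. To draw it, shorten each segment slightly at both ends. Near a crossing $c$, put one binary rule in each of the four angles, and put each unary rule in the gap between $c$ and its segment. Near a vertex, merge the segments one at a time in angular order, drawing each merge like one angle of a crossing.

\begin{lemma}\label{lem:network}
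Let $a,b$ be vertices, possibly equal. Activate the hubs of all other vertices, and apply the rules exhaustively. Every node becomes active if and only if $ab$ is not an edge.
\end{lemma}
\begin{proof}
Suppose that $ab$ is an edge. Take the segments and crossings on $ab$. At each of $a$ and $b$, also take the nodes $h_j$ whose index is at least that of the segment on $ab$. None of these nodes is initially active, and every rule with its conclusion among them has a premise among them. So they stay inactive.

Conversely, suppose that some node stays inactive. Then some segment does, since the segments together activate everything. Let $z$ be an extreme point of the convex hull of the inactive closed segments. It is an endpoint of an inactive segment. It is not a vertex other than $a$ or $b$, because an active hub activates all segments at its vertex. If $z$ were a crossing, it would be inactive, so no two consecutive segments around it would both be active. Two opposite segments would then be inactive, and $z$ would not be extreme.

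So the only possible extreme points are $a$ and $b$, and an inactive segment lies on the line segment between them. No three vertices are collinear, so $ab$ is an edge. \qed
\end{proof}

\paragraph{The tile system.}
Call bonds of strength $2$ \emph{strong}, and bonds of strength $1$ \emph{weak}. We replace each node by a tree of tiles joined by strong bonds. A rule $u\wedge u'\to v$ becomes a tile of the tree of $v$, called a \emph{port}, with weak bonds to a leaf of the tree of $u$ and a leaf of the tree of $u'$. These leaves are not ports and have no other weak bond. A unary rule is treated as $u\wedge u\to v$, with two different leaves. The tree of each hub gets one more branch, leading into the outer face.

The trees can be chosen so that the result is a plane graph of maximum degree three. Such a graph has an orthogonal grid drawing of polynomial size with the same embedding, computable in polynomial time~\cite{tt}. We fill its edges with tiles. Along an edge that stands for a weak bond, only the bond at the port is weak, and the new tiles join the tree of the premise. After refining the grid by a polynomial factor, we route the hub branches through the outer face to the bottom of the drawing. We place the drawing in the rows $y\ge3$, with these branches ending in row $3$, well spaced and in order.

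Below the network we build a \emph{frame}. Rows $0$ and $2$ are paths of strong bonds spanning the whole width, with the seed at $(0,0)$. They are joined by \emph{posts}, which are tiles of row $1$ bonded strongly to the north and south. There is a post before the first class, between consecutive classes, and after the last class. The tile of row $2$ beneath the hub branch of a vertex $a$ is bonded strongly to that branch, and is called the \emph{switch} $s_a$.

Between the two posts that enclose class $i$, row $1$ holds a path called \emph{probe} $i$, running from a tile $g_i$ on the left to a tile $z_i$ on the right. The tile $g_i$ lies beneath no switch, and is bonded strongly both to the post on its left and to row $0$. A probe tile beneath a switch has weak bonds to that switch and to its left neighbor. The other bonds along the probe are strong.

There are no further bonds. Give each location its own tile type and each bond its own glue, and let $\tau=2$. Every tile can attach only at its own location. So the producible assemblies are closed under union, and the system is directed.

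In any assembly sequence, the tiles of a probe attach from left to right, each after the switch above it, if there is one. Indeed, the first tile to attach in any proper suffix of the probe has no support from the right. It therefore needs its left neighbor, and also its switch if it has one.

Let $B$ be the set of all locations in the frame and the network.

\begin{lemma}\label{lem:states}
Let the vertices $a,b$ be equal or lie in different classes. Then $B\setminus\{s_a,s_b\}$ is a state if and only if $ab$ is not an edge.
\end{lemma}
\begin{proof}
The frame stays connected by strong bonds when at most one switch of each class is removed, so the rest of the frame can be built. The first tile to attach in the tree of a node must either attach to a switch, or be a port whose premise trees have been started. Conversely, a tree can be started once its switch is present, or once the premise trees of one of its ports are complete. A started tree can always be completed. So the trees that can grow are those of the nodes activated in Lemma~\ref{lem:network}. \qed
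\end{proof}
In particular, every $B\setminus\{s_a\}$ is a state, and so is $B$.

\begin{proof}[of Theorem~\ref{thm:w1}]
We use the $2k$ location atoms $g_i,z_i$, and define
\begin{gather*}
\Gamma=\bigwedge_j\neg g_j,\qquad \Gamma_i=\bigwedge_{j\ne i}\neg g_j,\qquad \Delta_m=\EX^m\Gamma\wedge\neg\EX^{m+1}\Gamma,\\
N_i=\EF\bigl(\Delta_1\wedge\neg\EF(z_i\wedge\EX\,\Gamma_i)\bigr),\\
\Phi=\EF\Bigl(\bigwedge_iN_i\ \wedge\ \bigwedge_{i<j}\neg\EF(\Delta_2\wedge N_i\wedge N_j)\Bigr).
\end{gather*}
The formula $\Gamma$ holds exactly at the states contained in $B$. So $\Delta_m$ holds at $A$ if and only if $A\subseteq B$ and $|B\setminus A|=m$.

Consider a state $B\setminus\{x\}$. Suppose first that $x$ is not a switch of class $i$. Since $g_i$ has two strong supports, we can complete probe $i$ and only then add $x$. So $\EF(z_i\wedge\EX\,\Gamma_i)$ holds. Suppose instead that $x$ is a switch of class $i$. Any later state containing $z_i$ contains $B$ and all of probe $i$. Any further step adds a tile of another probe, after which $\Gamma_i$ is false. So $\EF(z_i\wedge\EX\,\Gamma_i)$ fails. It follows that $N_i$ holds at $A$ if and only if $A\subseteq B$ and $A$ lacks a switch of class $i$.

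By Lemma~\ref{lem:states}, the states satisfying $\Delta_2\wedge N_i\wedge N_j$ are the sets $B\setminus\{s_a,s_b\}$ with $a\in U_i$ and $b\in U_j$ nonadjacent. Thus $\Phi$ asks for a state $A\subseteq B$ that lacks a switch of each class, such that any two missing switches of different classes belong to adjacent vertices. Such a state yields a multicolored clique. Conversely, given a multicolored clique, the frame without the corresponding $k$ switches is such a state.

The system is built in time polynomial in $|H|$, and $\Phi$ depends only on $k$. Both claims follow. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:mu}}\label{app:mu}
The Sierpinski system is directed and rectilinear and fills the surface, so its states are all the nonempty diagrams. We use nothing else about it.

We reduce from \textsc{Directed Edge Geography}. The input is a digraph on vertices $1,\dots,N$, with at least one arc, and a token on a vertex $v_0$. Two players alternately move the token along a previously unused arc, and a player who cannot move loses. Deciding whether the first player wins is PSPACE-complete~\cite{schaefer}. We compare vertex names by reading unary blocks in alternation, as in the hardness proofs for shuffle problems~\cite{wh,ap}.

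\paragraph{The regions.}
Over the letters $\mathtt{1},\dots,\mathtt{5}$, form a start word $\mathtt{4}^{v_0}\mathtt{5}$, and a word $\mathtt{1}\,\mathtt{2}^u\,\mathtt{3}\,\mathtt{4}^v\,\mathtt{5}$ for each arc $(u,v)$. Each word is written on a horizontal strip of cells. For $1\le c\le5$ we add a blank strip, \emph{counter} $c$, whose length is the total number of letters at most $c$ in all the words.

Let there be $s$ strips, each of length at most $L$, and put $n=(s+1)L$. Let $\beta$ be the diagram whose row $y$ has $(s+1-y)L$ cells, for $0\le y\le s$. For $1\le y\le s$, place strip $y$ in row $y$, immediately to the right of $\beta$. Every strip rests on cells of $\beta$. So once $\beta$ is present, the strips grow independently from left to right. We say that a letter is \emph{read} when its cell is filled.

Let $\lambda_c$ be $\beta$ together with all cells bearing a letter at most $c$. It is a diagram because the words are nondecreasing. Let $\rho_c$ be $\beta$ together with counter $c$, and let $o_c$ be the first cell of that counter. The atoms are $\beta$ and the $\lambda_c,\rho_c,o_c$. We consider only states $A\supseteq\beta$, and write $d(\lambda)=|\lambda\setminus A|$. If $\lambda$ is a diagram with $d(\lambda)>0$, then some step lowers $d(\lambda)$ by one.

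\begin{lemma}\label{lem:race}
Let $\lambda,\rho$ be diagrams with $\lambda\cap\rho=\beta$. At a state containing $\beta$, the formula
\[
\Leq(\lambda,\rho)=\mu Z.\ \lambda\vee(\neg\rho\wedge\EX\,\AX\,Z)
\]
holds if and only if $d(\lambda)\le d(\rho)$.
\end{lemma}
\begin{proof}
We use induction on the number of empty cells. No step lowers both $d(\lambda)$ and $d(\rho)$. The claim is immediate if either number is zero. If $0<d(\lambda)\le d(\rho)$, take a step that lowers $d(\lambda)$. After any further step we still have $d(\lambda)\le d(\rho)$. If $d(\lambda)>d(\rho)>0$, answer a first step that lowers $d(\rho)$ by one that lowers $d(\lambda)$, and answer any other first step by one that lowers $d(\rho)$. The answer is always available, and it leaves $d(\lambda)>d(\rho)$. \qed
\end{proof}

Put $\mathrm{Eq}_c=\Leq(\lambda_c,\rho_c)\wedge\Leq(\rho_c,\lambda_c)$ and $\mathrm{Bal}=\bigwedge_c\mathrm{Eq}_c$, and call a state containing $\beta$ \emph{balanced} if it satisfies $\mathrm{Bal}$. Define
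\[
\langle c\rangle\theta=\EX\Bigl(\bigwedge_{j<c}\mathrm{Eq}_j\ \wedge\ \bigwedge_{j\ge c}\neg\Leq(\rho_j,\lambda_j)\ \wedge\ \EX^{6-c}(\mathrm{Bal}\wedge\theta)\Bigr).
\]

\begin{lemma}\label{lem:read}
A balanced state satisfies $\langle c\rangle\theta$ if and only if some word has $c$ as its next unread letter, and $\theta$ holds in the balanced state obtained by reading that letter and advancing each of the counters $c,\dots,5$ by one cell.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:race}, the first step must lower $d(\lambda_j)$ exactly for $j\ge c$. That is, it must read a letter $c$. To restore balance, each of $d(\rho_c),\dots,d(\rho_5)$ must then decrease. The counters are disjoint and exactly $6-c$ steps are allowed, so these steps advance each of those counters once and do nothing else. They are available, because $d(\rho_j)>d(\lambda_j)\ge0$ for $j\ge c$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mu}]
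Define
\begin{align*}
\mathrm{Move}(\theta)&=\langle1\rangle\,\mu Y.\bigl(\langle5\rangle\langle3\rangle\theta\ \vee\ \langle2\rangle\langle4\rangle Y\bigr),\\
\mathrm{Win}&=\mu Q.\ \mathrm{Move}(\neg\mathrm{Move}(\neg Q)),\\
\Theta&=\EF\Bigl(\beta\wedge\bigwedge_c\neg o_c\wedge\mathrm{Bal}\wedge\mathrm{Win}\Bigr),
\end{align*}
where $\EF\theta$ abbreviates $\mu Z.(\theta\vee\EX Z)$. Every variable occurs positively within its binder, and $\Theta$ does not depend on the input.

A \emph{position} is a balanced state in which one word has unread part $\mathtt{4}^v\mathtt{5}$ for a vertex $v$, and every other word is either completely read or an untouched arc word. It represents the game position in which the token is on $v$ and the untouched arcs are unused.

We apply Lemma~\ref{lem:read} to $\mathrm{Move}(\theta)$ at a position. Reading $\mathtt{1}$ opens the word of an unused arc $(u,v')$. Until a $\mathtt{3}$ is read, only this word can offer a $\mathtt{2}$ or a $\mathtt{3}$, and only the old word can offer a $\mathtt{4}$ or a $\mathtt{5}$. So $(\mathtt{24})^i\mathtt{53}$ can be read if and only if $i=v=u$. The result is the position reached by playing $(v,v')$. Thus $\mathrm{Move}(\theta)$ says that some legal move leads to a position satisfying $\theta$. By induction on the number of unused arcs, $\mathrm{Win}$ holds at a position exactly when the player to move wins.

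A state that contains $\beta$ and has no counter started is balanced if and only if no letter has been read. The state $\beta$ is one such state, and all of them represent the initial position. Hence $\Theta$ holds at the seed if and only if the first player wins. The reduction takes polynomial time.

For membership in PSPACE, evaluate $\Theta$ recursively, unfolding fixed points as needed. A modality separates every variable from its binder, and runs have fewer than $n^2$ steps. The recursion therefore has polynomial depth, and stores one assembly at each level. \qed
\end{proof}
\end{document}
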